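# The UMDA Can Be Exponentially Faster Than Every Unbiased Mutation-Based Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Estimation of distribution algorithms (EDAs) are known to outperform particular evolutionary algorithms (EAs) on some problems. Such comparisons leave open whether a better designed mutation-based algorithm could always catch up. This paper shows that it cannot. First, we define a variant of LEADINGONES on $n$ bits, named ISLANDLEADINGONES. The univariate marginal distribution algorithm (UMDA) solves it in $O(n^{2/3})$ generations with an overwhelming probability. This holds for polynomial populations of size at least $n^{4/3+\alpha}$ with constant $\alpha>0$, constant selection ratios up to $1/4$, and margins between $0$ and $1/n$. Second, we prove that every unary unbiased black-box algorithm needs $2^{\Omega(n^{1/3})}$ evaluations on the same problem, whatever its memory and however it chooses parents and mutation strengths from the observed fitness values. Third, we prove a separation in the opposite direction. There is a unimodal problem that the (1+1) EA solves in $O(n^2)$ evaluations, while the UMDA needs $2^{\Omega(n/\log n)}$ evaluations if it selects $M\ge n$ individuals from a polynomial population and uses margin $1/M$ or $1/n$.

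**Index Terms**—Black-box complexity, computational time complexity, estimation of distribution algorithms, first hitting time, margins, univariate marginal distribution algorithm.

## I. INTRODUCTION

An estimation of distribution algorithm (EDA) fits a probabilistic model to good solutions and samples new solutions from it [17]. A mutation-based evolutionary algorithm (EA) obtains each new solution by perturbing an old one. A basic question about EDAs is whether the model allows them to solve anything that mutation and selection cannot.

Chen, Tang, Chen, and Yao [3] gave this question a precise setting by classifying problems as easy or hard for a given EDA. They proved that LEADINGONES is easy for the univariate marginal distribution algorithm (UMDA). They also proved that the unimodal problem BVLEADINGONES is hard for it, and that it becomes easy once margins keep the marginal probabilities away from 0 and 1. They concluded by asking for problems that are hard for EAs and easy for EDAs.

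The known exponential answers concern particular EAs. Chen *et al.* [2] separated the UMDA from the (1+1) EA on SUBSTRING. Large advantages of the compact genetic algorithm over standard EAs were later proved under noise [11] and on jump functions [7], [12], [19]. A polynomial advantage of the UMDA was proved on DECEPTIVELEADINGBLOCKS [10].

These results do not show that mutation itself is insufficient. The standard model of mutation-based search is the class of *unary unbiased* algorithms of Lehre and Witt [16], and this class is surprisingly strong. It solves DECEPTIVELEADINGBLOCKS in quadratic time [18]. It even solves the extreme jump function in polynomial time, by judging an individual from the fitness values of its offspring [8]. The exponential lower bounds for royal road functions assume elitist selection [6], [14]. To our knowledge, the published advantages of EDAs over the whole class are only polynomial. For example, the significance-based EDA of [9] solves LEADINGONES in $O(n\log n)$ evaluations, against $\Omega(n^2)$ for the class [16].

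This paper gives an exponential separation from the whole class. We define an explicit, noise-free problem, ISLANDLEADINGONES, with a unique optimum of fitness $n+1$, and prove two results about it.

1) The UMDA finds the optimum within $128n^{2/3}$ generations with an overwhelming probability (Theorem 1). We assume a polynomial population of size at least $n^{4/3+\alpha}$, a constant selection ratio of at most $1/4$, and a margin in $[0,1/n]$. Thus $O(n^{2+\alpha})$ evaluations suffice.
2) For every unary unbiased algorithm, with an overwhelming probability, the $t$th individual has fitness at most $(2\log_2t+4)n^{2/3}$ for all $t\le\exp(n^{1/3}/4096)$ (Theorem 2). In polynomial time, such an algorithm attains only a vanishing fraction of the optimal fitness.

The lower bound has to cover algorithms that test an individual through its descendants, as in [8]. It does so by making those tests recursive. The individuals of positive fitness form a chain of islands. To bring a line of descent onto an island, an algorithm must perform two tests, and each test must bring another line of descent onto one of the two preceding islands. The cost therefore doubles every two islands. The UMDA passes each gap only once, because its distribution is wide enough to cover both sides.

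We also settle a question in the opposite direction that is raised by BVLEADINGONES: do margins make every unimodal problem with few fitness values easy for the UMDA? The exponential lower bound of Lehre and Nguyen [15] does not decide this, since their problem is deceptive and the bound disappears for larger populations [10]. We show that the answer is no, for polynomial populations with $M\ge n$ selected individuals and margin $1/M$ or $1/n$ (Theorem 3 and Corollary 1).

Section II describes the complexity measures and the algorithms. Section III collects the tools for finite populations. Sections IV and V analyze ISLANDLEADINGONES for the UMDA and for mutation-based algorithms, respectively. Section VI studies margins on unimodal problems, and Section VII concludes.

## II. TIME COMPLEXITY MEASURES AND ALGORITHMS

### A. Easy and Hard Problems

We maximize functions on $\{0,1\}^n$. The first hitting time (FHT) is the time at which the optimum is first generated. We say in each case whether it is counted in generations or in evaluations. A probability is *overwhelming* if it is $1-n^{-\omega(1)}$. Following [3], a problem is *easy* for an algorithm if the FHT is polynomial with an overwhelming probability. It is *hard* if the FHT is super-polynomial with at least inverse polynomial probability. Throughout, $n$ is sufficiently large, and $(a)_+=\max\{a,0\}$.

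### B. The UMDA

Table I shows the UMDA with population size $N$, selection size $M=\beta N$, and margin $b$. The choices $b=0$ and $b=1/M$ are those of [3], and $b=1/n$ is usual in later work [5], [10].

**TABLE I. UMDA With Truncation Selection and Margin $b$**

| Step | Operation |
|---|---|
| 1 | Set $p_i=1/2$ for $i=1,\dots,n$. |
| 2 | Sample $N$ independent individuals, with independent bits and $\mathbb P(x_i=1)=p_i$. |
| 3 | Select the best $M$. Break ties by independent uniform keys in $[0,1]$ attached to the individuals. |
| 4 | Let $q_i$ be the fraction of selected individuals with $x_i=1$. |
| 5 | Set $p_i=\operatorname{clip}(q_i):=\min\{\max\{q_i,b\},1-b\}$ for all $i$, and go to Step 2. |

We call $p$ the *model* and its entries *frequencies*.

### C. Mutation-Based Algorithms

A mutation operator is *unbiased* if it is invariant under permuting positions and under exchanging the two values at any position [16]. The probability of an offspring then depends only on its Hamming distance from the parent. Hence every unary unbiased algorithm has the form shown in Table II.

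**TABLE II. A Unary Unbiased Algorithm**

| Step | Operation |
|---|---|
| 1 | Sample $x^{(1)}$ uniformly and evaluate it. Repeat Steps 2 and 3 for $t=2,3,\dots$ |
| 2 | From all earlier fitness values and private randomness, choose a parent index smaller than $t$ and a number $r_t\in\{0,\dots,n\}$. |
| 3 | Obtain $x^{(t)}$ by flipping a uniformly random set $F_t$ of $r_t$ positions of the parent, and evaluate it. |

The class contains the $(\mu+\lambda)$ and $(\mu,\lambda)$ EAs and simulated annealing. It allows heavy-tailed and self-adaptive mutation rates. It also allows restarts, since a binomial $r_t$ with parameter $1/2$ gives a uniform sample. Step 2 may use unlimited computation and may be designed for the problem at hand. The class excludes crossover, position-dependent mutation, and selection rules that inspect genotypes.

## III. TOOLS FOR FINITE POPULATIONS

### A. Sums of Independent Bits

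**Lemma 1:** Let $S$ be a sum of $k$ independent $\{0,1\}$-valued variables, with variance $\sigma^2$, and let $X=S-\mathbb ES$. In 2) and 3), assume $\sigma>0$.

1) For $a>0$, each of $\mathbb P(X\ge a)$ and $\mathbb P(X\le-a)$ is at most $e^{-2a^2/k}$.
2) $\mathbb P(S=s)\le0.47/\sigma$ for every $s$. Moreover, $|\mathbb Ew(S+1)-\mathbb Ew(S)|\le0.47/\sigma$ for every $w:\mathbb Z\to[0,1]$.
3) The distribution function of $X/\sigma$ is uniformly within $O(1/\sigma)$ of the standard normal distribution function $\Phi$.
4) If $\sigma^2\ge1/5$, then $\mathbb E|X|\ge\sigma/3$.

*Proof:* Part 1) is Hoeffding's inequality [13], and 3) is the Berry–Esseen theorem. The first claim of 2) is from [1]. The law of $S$ is unimodal, so its total variation distance from the law of $S+1$ equals its largest point probability. This gives the second claim. For 4), we have $\mathbb EX^4\le3\sigma^4+\sigma^2\le8\sigma^4$. Hölder's inequality then gives $\mathbb E|X|\ge\sigma^3/(\mathbb EX^4)^{1/2}\ge\sigma/3$. ∎

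### B. The Deterministic System

We follow the two steps proposed in [3]: analyze a deterministic version of the UMDA, and bound the sampling errors separately.

Fix a fitness function $F$ and a model $p$. Draw one individual $x$ with its key, and order such pairs first by $F$ and then by key. Let $A$ be the top part of this order that has probability exactly $\beta$. Define

$$\Gamma_F(p)_i=\mathbb P(x_i=1\mid A).\tag{1}$$

**Lemma 2:** Let $\varepsilon>0$. If selection uses $F$, then $|q_i-\Gamma_F(p)_i|\le\varepsilon$ for all $i$, except with probability at most $2(n+1)e^{-\beta^2\varepsilon^2N/2}$.

*Proof:* The number of individuals in $A$ has mean $M$. The number in $A$ with $x_i=1$ has mean $M\Gamma_F(p)_i$. By Lemma 1, all these $n+1$ counts are within $\varepsilon M/2$ of their means, except with the stated probability. The selected set and the set of individuals in $A$ are nested, so they then differ in at most $\varepsilon M/2$ individuals. ∎

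## IV. ANALYSIS OF THE UMDA ON THE ISLANDLEADINGONES PROBLEM

Let $m$ be a multiple of 16, and put

$$n=m^3,\qquad \ell=m^2,\qquad g=m/16.$$

Divide the positions into $m$ consecutive blocks of length $\ell$. Let $s_k(x)$ be the number of ones in block $k$. The block is

- *balanced* if $\ell/4\le s_k\le3\ell/4$;
- *high* if $s_k\ge3\ell/4+g$;
- *complete* if $s_k=\ell$.

A complete block is also high. By convention $s_{m+1}=\ell/2$, so a fictitious block $m+1$ is always balanced.

**Definition 1 (ISLANDLEADINGONES):** For $1\le k\le m$, the *island* $I_k$ consists of the strings in which blocks $1,\dots,k-1$ are complete, block $k$ is high, and block $k+1$ is balanced. The island $I_0$ consists of the strings whose first block is balanced. Let $j(x)$ be the first incomplete block of $x$, with $j(1^n)=m$. Then

$$f(x)=\begin{cases}1+(j(x)-1)\ell+s_{j(x)}(x),&x\in I_0\cup\dots\cup I_m,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

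The islands are disjoint, and the unique optimum is $1^n\in I_m$. Membership in $I_k$ and the value of $f$ on $I_k$ depend only on blocks $1,\dots,k+1$.

Within one block, the UMDA faces a gap far from the optimum, as on the offset jump functions studied by Witt [19]. Across blocks, it shows the domino convergence familiar from [3]. As in [10], we first identify the block that decides selection.

Let $G_j$ be the set of strings whose first $j-1$ blocks are complete and whose block $j$ is balanced or high. Define $f_j(x)=1+s_j(x)$ on $G_j$, and $f_j(x)=0$ elsewhere.

**Lemma 3:** Suppose that all blocks after block $j$ are balanced in every individual of a population, and that at least $M$ individuals lie in $G_j$. Let $L$ be the number of individuals whose first $j$ blocks are complete.

1) If $L<M$, then $f$ and $f_j$ select the same individuals, and these lie in $G_j$.
2) If $L\ge M$ and $j<m$, then $f$ and $f_{j+1}$ select the same individuals, and these have their first $j$ blocks complete.

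*Proof:* An individual outside $G_j$ has $f\le(j-1)\ell$. An individual in $G_j$ lies in $I_{j-1}\cup I_j$. Its fitness is $1+(j-1)\ell+s_j$ if $s_j<\ell$, and exceeds $j\ell$ otherwise.

If $L<M$, both $f$ and $f_j$ select the $L$ individuals of the latter kind. Both fill the remaining places from $G_j$ according to $s_j$ and the keys.

If $j<m$, those $L$ individuals are exactly the ones in $G_{j+1}$, and their fitness is $1+j\ell+s_{j+1}$. This proves 2). ∎

Next we study one step of the deterministic system. Fix $j$ and write $\hat p=\Gamma_{f_j}(p)$. With $i$ and $k$ ranging over block $j$, define

$$\zeta(p)=\sum_i(1-p_i),\qquad \Delta(p)=\max_{i,k}|p_i-p_k|.$$

Call block $j$ *central* if all its frequencies lie in $[0.4,0.88]$, and *advanced* if they all lie in $[0.8,1]$.

**Lemma 4:** Let $\beta\le1/4$ be constant and $b\le1/n$. There is a constant $C$, depending only on $\beta$, such that the following hold.

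1) In every block after block $j$, $\hat p_i=p_i$.
2) If block $j$ is central, then $|\hat p_i-p_i|\le C/m$ in that block, and $\Delta(\hat p)\le(1+C/m)\Delta(p)$.
3) Suppose that all frequencies before block $j$ equal $1-b$, and that block $j$ is central or advanced. Then $\mathbb P(G_j)\ge0.33$, and
$$\zeta(\hat p)\le\zeta(p)-\tfrac1{32}\sqrt{\zeta(p)}\qquad\text{whenever }\zeta(p)\ge\tfrac14.\tag{3}$$
If the block is advanced, then also $\hat p_i\ge p_i$ throughout the block.

*Proof:* Part 1) holds because $f_j$ does not depend on later blocks.

Let $S=s_j(x)$, let $\sigma^2$ be its variance, and put $w(s)=\mathbb P(A\mid S=s)$. Thus $\mathbb Ew(S)=\beta$. For distinct $i,k$ in block $j$, write $S_i=S-x_i$ and $S_{ik}=S-x_i-x_k$. The event $A$ depends on block $j$ only through $S$, so $\hat p_i=\mathbb E[x_iw(S)]/\beta$. Therefore

$$\hat p_i-p_i=\frac{p_i(1-p_i)}{\beta}\,\mathbb E\big[w(S_i+1)-w(S_i)\big],\tag{4}$$

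$$\hat p_i-\hat p_k=(p_i-p_k)\,\frac{\mathbb Ew(S_{ik}+1)}{\beta}.\tag{5}$$

In a central block, $\sigma^2\ge m^2/10$. By Lemma 1, the right-hand side of (4) is $O(1/m)$ in absolute value. Also, $\beta$ is a weighted average of the three numbers $\mathbb Ew(S_{ik}+a)$, $a=0,1,2$, which differ by $O(1/m)$. Hence the last factor in (5) is $1+O(1/m)$. This proves 2).

For 3), the first $j-1$ blocks are complete with probability $\pi\ge(1-1/n)^{n-1}\ge1/e$. Call a value of $S$ *forbidden* if it is neither balanced nor high. In a central block, the forbidden values have total probability at most

$$g\cdot\frac{0.47\sqrt{10}}m+e^{-\Omega(\ell)}\le0.1.$$

An advanced block is high with probability $1-e^{-\Omega(\ell)}$. In both cases, $\mathbb P(G_j)\ge0.9/e\ge0.33>\beta$. Consequently, the law of $S$ given $A$ is obtained by keeping the largest non-forbidden values up to total mass

$$\rho=\beta/\pi\le e/4<0.68$$

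and normalizing.

Let $Q$ be the quantile function of $X=S-\mathbb ES$. The decrease of $\zeta$ is $\mathbb E[X\mid A]$. We consider the two cases.

*Central block.* The forbidden values occupy a subset of $(0,1)$ of measure at most $0.1$. A point that has non-forbidden measure $y$ above it is therefore at least $0.9-y$. Since $Q$ is nondecreasing,

$$\mathbb E[X\mid A]\ge\frac1\rho\int_0^\rho Q(0.9-y)\,dy\ge\frac1{0.68}\int_{0.22}^{0.9}Q(y)\,dy.$$

By Lemma 1, $Q/\sigma$ tends to $\Phi^{-1}$ uniformly on $[0.22,0.9]$. By symmetry,

$$\int_{0.22}^{0.9}\Phi^{-1}=\int_{0.78}^{0.9}\Phi^{-1}>0.09.$$

Thus $\mathbb E[X\mid A]\ge\sigma/10\ge m/32$. Since $\zeta(p)\le m^2$, this gives (3).

*Advanced block.* The high values alone have mass greater than $\rho$. Hence $w$ is nondecreasing, and (4) gives $\hat p_i\ge p_i$. Moreover, $\mathbb E[X\mid A]=\psi(\rho)/\rho$, where $\psi(a)=\int_{1-a}^1Q$. The function $\psi$ is concave, vanishes at 0 and 1, and has maximum $\mathbb E|X|/2$. It follows that

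$$\frac{\psi(\rho)}\rho\ge\frac{\psi(0.68)}{0.68}\ge\frac{0.16}{0.68}\,\mathbb E|X|.$$

If $\zeta(p)\ge1/4$, then $\sigma^2\ge0.8\,\zeta(p)\ge1/5$. Part 4) of Lemma 1 now gives (3). ∎

**Theorem 1:** Let $\alpha\in(0,1]$ and $\beta\in(0,1/4]$ be constants. Let $N\ge n^{4/3+\alpha}$ be polynomial in $n$, let $M=\beta N$, and let $0\le b\le1/n$. With probability $1-\exp(-\Omega(n^{\alpha/2}))$, the UMDA generates the optimum of ISLANDLEADINGONES within $128n^{2/3}$ generations. In particular, the problem is easy for this UMDA, with or without margins.

*Proof:* Put $\varepsilon=n^{-2/3-\alpha/4}$. Then

$$b\le\varepsilon,\qquad \varepsilon m^2=o(1),\qquad \varepsilon^2N\ge n^{\alpha/2}.$$

Divide the run into stages $1,\dots,m$. Stage $j$ ends with the first of its generations in which at least $M$ individuals have their first $j$ blocks complete. The last generation of stage $m$ contains the optimum.

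We maintain three invariants for the model after $t\le128m^2$ updates, where $j$ is the stage in which that model is sampled.

- (a) All frequencies before block $j$ equal $1-b$.
- (b) Block $j$ is central or advanced.
- (c) All frequencies after block $j$ are within $2\varepsilon t=o(1)$ of $1/2$.

Call a generation of stage $j$ *typical* if the following hold.

- The hypotheses of Lemma 3 are satisfied.
- The conclusion of Lemma 2 holds for $f_j$ and, if $j<m$, for $f_{j+1}$.
- If $\zeta(p)<1/4$, then the stage ends.

Under the invariants, a generation is typical with probability $1-\exp(-\Omega(n^{\alpha/2}))$. Indeed, by (c), a given later block of a given individual is unbalanced with probability $e^{-\Omega(\ell)}$. By Lemma 4, $\mathbb P(G_j)\ge0.33$. If $\zeta(p)<1/4$, the first $j$ blocks are complete with probability at least $3/(4e)>0.27$. As $\beta\le1/4$ and $N$ is polynomial, the claim follows from Lemmas 1 and 2.

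We now show that, as long as all generations are typical, the invariants persist and each stage takes at most $128m$ generations. A union bound on the first atypical generation then proves the theorem.

Assume that stage $j$ starts with (a), (c), and all frequencies of block $j$ within $256\varepsilon m^2+C/m=o(1)$ of $1/2$. This is true for $j=1$.

Consider a generation that does not end the stage. By Lemma 3, selection agrees with $f_j$, and (a) persists. The new model $p'$ is within $\varepsilon+b\le2\varepsilon$ of $\hat p$ in every coordinate, so (c) persists. Since the stage continues, $\zeta(p)\ge1/4$. Thus (3) gives

$$\zeta(p')\le\zeta(p)-\tfrac1{32}\sqrt{\zeta(p)}+2\varepsilon\ell\le\zeta(p)-\tfrac1{64}\sqrt{\zeta(p)}.$$

Hence $\sqrt\zeta$ decreases by at least $1/128$. It starts at no more than $m$, and a generation with $\sqrt\zeta<1/2$ ends the stage. So, while (b) holds, the stage cannot exceed $128m$ generations.

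To verify (b), first consider the period in which the mean frequency of block $j$ is at most $0.85$. By Lemma 4,

$$\Delta(p')\le(1+C/m)\Delta(p)+4\varepsilon.$$

If $\Delta_0=o(1)$ is the value at the start of the stage, then $\Delta$ stays below $e^{128C}(\Delta_0+512m\varepsilon)=o(1)$. The mean frequency increases from $1/2\pm o(1)$, so the block remains central. When the mean first exceeds $0.85$, all frequencies of the block are at least $0.85-o(1)$. From then on, each loses at most $2\varepsilon$ per generation, and hence $o(1)$ in total. The block therefore remains advanced.

Finally, consider the generation that ends stage $j<m$. By Lemma 3, the frequencies of the first $j$ blocks become $1-b$, and selection agrees with $f_{j+1}$. Apply parts 1) and 2) of Lemma 4 with $j+1$ in place of $j$; they make no assumption on earlier blocks. The frequencies of block $j+1$ move by at most $C/m+2\varepsilon$, and later frequencies move by at most $2\varepsilon$. Thus stage $j+1$ starts as required. ∎

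## V. ANALYSIS OF MUTATION-BASED ALGORITHMS ON THE ISLANDLEADINGONES PROBLEM

We first define defects that measure how far a string is from an island. We then show that a line of descent cannot reduce a defect substantially unless its side branches reveal something about the relevant blocks. The lower bound follows by recursion.

### A. Defects

Let $z_k(x)=\min\{s_k(x),\ell-s_k(x)\}$. A balanced block has $z_k\ge\ell/4$, a high block has $z_k\le\ell/4-g$, and a complete block has $z_k=0$. For $2\le j\le m$, define

$$D_j=4z_{j-1}+(z_j-\ell/4+g)_++(\ell/4-z_{j+1})_+,\tag{6}$$

$$D_j^+=4z_{j-1}+(z_{j+1}-\ell/4+g)_+.\tag{7}$$

**Lemma 5:** $D_j$ vanishes on $I_j$, and $D_j^+$ vanishes on $I_k$ for every $k>j$. For $j\ge4$, every string satisfies

$$D_j+D_j^+\ge g,\qquad D_j+D_{j-1}\ge g,\qquad D_j+D_{j-2}\ge g.\tag{8}$$

*Proof:* The first sentence follows from Definition 1. For every $z$, we have $(z-\ell/4+g)_++(\ell/4-z)_+\ge g$. Taking $z=z_{j+1}$ and $z=z_j$ gives the first two inequalities. The third follows from $4z_{j-1}+(\ell/4-z_{j-1})_+\ge\ell/4$. ∎

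Put $d=g/8=m/128$, and let $U_j$ be the set of positions in blocks $j-1,\dots,m$. Both $D_j$ and $D_j^+$ depend only on these positions. The weight 4 in (6) and (7) ensures that random flips do more harm in block $j-1$ than they can do good in the next two blocks.

**Lemma 6:** Let $\varphi\in\{D_j,D_j^+\}$, and fix a string $x$ and a number $r\le|U_j|$. Let $y$ be obtained from $x$ by flipping a uniformly random $r$-subset of $U_j$. Then

$$\mathbb P\big(\varphi(y)\le\min\{\varphi(x),g\}-d\big)\le2(n+1)e^{-d/8}.$$

*Proof:* Suppose instead that each position of $U_j$ is flipped independently with probability $\theta=r/|U_j|$. The number $r$ is a mode of the number of flips, so it has probability at least $1/(n+1)$. It therefore suffices to prove the bound $2e^{-d/8}$ for independent flips. Complementing all of $U_j$ does not change $\varphi$, so we may assume $\theta\le1/2$.

Fix a minority value of $x$ in block $j-1$. It occurs there $z=z_{j-1}(x)$ times in $x$; let it occur $Z$ times in $y$. Then

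$$z\le\mathbb EZ=z+\theta(\ell-2z)\le\ell/2.$$

The event in question implies $\min\{Z,\ell-Z\}\le g/4\le\ell/32$. By Lemma 1, $\mathbb P(\ell-Z\le\ell/32)\le e^{-\ell/3}\le e^{-d/8}$. It remains to bound the part of the event on which $z_{j-1}(y)=Z\le\ell/32$.

If $z>\ell/16$, Lemma 1 bounds its probability by $e^{-\ell/512}\le e^{-d/8}$.

If $z\le\ell/16$, let $Y$ be the number of flips in blocks $j$ and $j+1$. On this part of the event,

$$d\le\varphi(x)-\varphi(y)\le Y-4(Z-z).$$

By independence,

$$\begin{aligned}\mathbb Ee^{(Y-4(Z-z))/8}&\le\exp\Big(\theta\big[2\ell(e^{1/8}-1)+z(e^{1/2}-1)-(\ell-z)(1-e^{-1/2})\big]\Big)\\&\le\exp\big(\theta\ell\,[0.267+0.041-0.368]\big)\le1.\end{aligned}$$

Markov's inequality gives the bound $e^{-d/8}$. ∎

### B. Lines of Descent

A run of a unary unbiased algorithm defines a family tree on the indices $1,2,\dots$, rooted at 1. "Descendant" always means strict descendant. Put $T=\lfloor e^{m/4096}\rfloor$.

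**Definition 2:** Let $4\le j\le m$. A pair $(u,v)$ is *$j$-blind* if $v$ is a descendant of $u$, and no descendant $t$ of $u$ with $t<v$ has $x^{(t)}\in I_{j-2}\cup\dots\cup I_m$.

The condition concerns all earlier descendants of $u$, including side branches. It does not restrict the rest of the tree, or $x^{(v)}$ itself.

**Lemma 7:** With probability $1-e^{-\Omega(m)}$, the inequality

$$\varphi(x^{(v)})>\min\{\varphi(x^{(u)}),g\}-d\tag{9}$$

holds simultaneously for all $4\le j\le m$, both $\varphi\in\{D_j,D_j^+\}$, and all $u<v\le T$ such that $(u,v)$ is $j$-blind or $u$ is the parent of $v$.

*Proof:* For a parent and its child, condition on the earlier history, the choices in Step 2, and $|F_v\cap U_j|$. Lemma 6 then applies directly.

For blind pairs we use a hybrid argument, as is common in query complexity. Fix $j$, $u$, $v$, and the private randomness of the algorithm. Extend its decision rule arbitrarily to all sequences of answers. Let $\tilde f$ equal $f$ on $I_0\cup\dots\cup I_{j-3}$ and zero elsewhere. This function does not depend on the positions in $U_j$.

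Consider a modified run, driven by the same randomness, in which the descendants of $u$ are evaluated by $\tilde f$ and all other individuals by $f$. If $(u,v)$ is $j$-blind in the true run, the two runs receive the same answers before time $v$. They then have the same tree and the same individuals up to and including $v$. It thus suffices to bound the probability that, in the modified run, $v$ is a descendant of $u$ and (9) fails.

A modified run is specified by $(x^{(1)},F_2,\dots,F_T)$ and has probability

$$2^{-n}\prod_{t=2}^T\binom n{r_t}^{-1}.$$

Let $\chi$ be a permutation of the positions that fixes every position outside $U_j$. Replace $F_t$ by $\chi(F_t)$ for every descendant $t$ of $u$. By induction on $t$, this has the following effects.

- All parents and all numbers $r_t$ are unchanged.
- Individuals that are not descendants of $u$ are unchanged.
- Descendants of $u$ are unchanged outside $U_j$, so all answers are unchanged.

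The replacement is therefore a probability-preserving bijection of modified runs, with inverse given by $\chi^{-1}$. It preserves $x^{(u)}$ and the tree. If $v$ is a descendant of $u$, it applies $\chi$ to the set of positions of $U_j$ in which $x^{(u)}$ and $x^{(v)}$ differ.

Hence this set is uniformly distributed, given its size, given $x^{(u)}$, and given that $v$ is a descendant of $u$. Lemma 6 applies again.

A union bound gives a total failure probability of at most $4m(n+1)T^2e^{-m/1024}=e^{-\Omega(m)}$. ∎

### C. The Lower Bound

**Theorem 2:** For every unary unbiased algorithm on ISLANDLEADINGONES, with probability $1-\exp(-\Omega(n^{1/3}))$,

$$f(x^{(t)})\le(2\log_2t+4)\,n^{2/3}\qquad\text{for all }t\le\exp(n^{1/3}/4096).\tag{10}$$

In particular, the FHT exceeds $\exp(n^{1/3}/4096)$ evaluations with an overwhelming probability, and the problem is hard for every such algorithm.

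*Proof:* Assume that the conclusion of Lemma 7 holds and that all blocks of $x^{(1)}$ are balanced. This has probability $1-e^{-\Omega(m)}$. The rest of the proof is deterministic.

For $2\le j\le m$, call $(u,v)$ a *$j$-landing* if $v\le T$ is a descendant of $u$, and

$$D_j(x^{(u)})\ge4d,\qquad x^{(v)}\in I_j.$$

We prove by induction that every $j$-landing satisfies

$$v-u\ge2^{\lfloor j/2\rfloor-1}.\tag{11}$$

This is trivial for $j=2,3$. Let $j\ge4$, and follow the path from $u$ to $v$ in the tree. Let $u_1$ be its first node with $D_j<4d$, and $u_2$ its first node with $D_j<2d$. Recall that $g=8d$. Applying (9) to these two nodes and their parents gives

$$3d<D_j(x^{(u_1)})<4d,\qquad d<D_j(x^{(u_2)})<2d.$$

Since $D_j(x^{(v)})=0$, we have $u<u_1<u_2<v$.

Let $(u',v')$ be either $(u_1,u_2)$ or $(u_2,v)$. Along this pair, $D_j$ starts below $g$ and drops by more than $d$. By (9), the pair is not $j$-blind. So the earliest descendant $t$ of $u'$ with $x^{(t)}\in I_{j-2}\cup\dots\cup I_m$ satisfies $t<v'$.

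By the choice of $t$, the pair $(u',t)$ is $j$-blind. We have $D_j(x^{(u')})>d$, and (8) gives $D_j^+(x^{(u')})>4d$. Hence (9) yields

$$D_j(x^{(t)})>0\quad\text{and}\quad D_j^+(x^{(t)})>0.$$

By Lemma 5, $x^{(t)}$ lies in $I_{j-1}$ or $I_{j-2}$. By (8), both $D_{j-1}(x^{(u')})$ and $D_{j-2}(x^{(u')})$ exceed $4d$. Thus $(u',t)$ is a $(j-1)$-landing or a $(j-2)$-landing. The induction hypothesis gives

$$v'-u'>t-u'\ge2^{\lfloor j/2\rfloor-2}.$$

Adding this inequality for the two choices of $(u',v')$ proves (11).

Now suppose that $x^{(t)}\in I_j$ with $t\le T$ and $j\ge2$. All blocks of $x^{(1)}$ are balanced, so $D_j(x^{(1)})\ge\ell$ and $(1,t)$ is a $j$-landing. By (11), $j\le2\log_2t+3$. This inequality also holds for $j\le1$. Since $f\le(j+1)\ell$ on $I_j$, we obtain (10). For $t\le T$, its right-hand side is smaller than $n$. ∎

The exponent $1/3$ is the right one for this problem. Start from a string whose blocks are all balanced. Flip exactly $g$ random bits when the fitness shows that the first incomplete block has $3\ell/4$ ones, and one random bit otherwise. Accept only strict improvements. An accepted step never alters a later block, and each step is accepted with probability at least $n^{-g}$. This unary unbiased algorithm needs $2^{O(n^{1/3}\log n)}$ expected evaluations.

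The restriction to one parent cannot be dropped. Without margins, sampling from the model is recombination of the $M$ selected individuals. It can be carried out by $M-1$ unbiased two-parent crossovers: start from the first selected individual and, for $k=2,\dots,M$, take each bit from the $k$th with probability $1/k$. Every problem that is easy for the UMDA with a polynomial population and no margins is therefore easy for some algorithm with crossover.

## VI. THE LIMITS OF MARGINS ON UNIMODAL PROBLEMS

A function is *unimodal* if every string other than its unique optimum has a strictly better Hamming neighbor. Margins help on BVLEADINGONES because they prevent frequencies from becoming fixed [3]. We now construct a unimodal problem on which progress requires holding many bits fixed, although their values do not matter. It is related in spirit to the use of parity functions to hide information from probabilistic models [4].

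Let $n$ be a multiple of 4, and write $x=(x^L,x^R)$ with halves of length $n/2$. Given a map $h:\{0,1\}^{n/2}\to\{0,1\}^{n/2}$, let $R_h$ be the set of strings obtained from some $(y,h(y))$ by overwriting a possibly empty prefix with ones. Put

$$F_h(x)=n/2-\operatorname{dist}\big(x^R,h(x^L)\big),$$

where dist is the Hamming distance. With $\mathrm{LO}(x)$ denoting the number of leading ones, define HASHLEADINGONES by

$$\mathrm{HLO}_h(x)=\begin{cases}n+\mathrm{LO}(x),&x\in R_h,\\F_h(x),&x\notin R_h.\end{cases}\tag{12}$$

Outside $R_h$, correcting one bit of $x^R$ improves the fitness. Inside $R_h$, flipping the leftmost zero does so. Thus $\mathrm{HLO}_h$ is unimodal, with optimum $1^n$ and at most $3n/2+1$ values. The (1+1) EA with mutation rate $1/n$ improves with probability at least $1/(en)$ in each step. For every $h$, it needs $O(n^2)$ evaluations, both in expectation and with an overwhelming probability.

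To analyze the UMDA, call a run *neutral* if the indices of the selected individuals are fixed in advance for every generation. In a neutral run, the $n$ positions evolve independently. By symmetry, each individual is uniformly distributed.

**Lemma 8:** Let $M\ge2$ and $0<b\le1/4$. In a neutral run, any two individuals, from the same or different generations, differ at a given position with probability at least

$$\delta=c_0\,\frac{\min\{1,Mb\}}{\ln(1/b)},$$

where $c_0>0$ is an absolute constant.

We prove this lemma in the Appendix.

**Theorem 3:** Let $2\le M<N$ and $0<b\le1/4$, and choose $h$ uniformly at random. Put

$$K=\frac{n\min\{1,Mb\}}{\ln(1/b)}.$$

For every $T\ge1$, the probability, over $h$ and the run, that the UMDA generates the optimum of $\mathrm{HLO}_h$ within $T$ evaluations is at most $3T^2e^{-cK}$. Here $c>0$ is an absolute constant.

*Proof:* The run on $\mathrm{HLO}_h$ agrees with the run on $F_h$ until a member of $R_h$ is generated. The optimum belongs to $R_h$. It therefore suffices to bound the probability that the run on $F_h$ generates a member of $R_h$.

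Let $J=\{n/4+1,\dots,n/2\}$. Partition the arguments of $h$ into groups according to their bits in $J$. Each group has $2^{n/4}$ members. Call an individual *fresh* if it differs on $J$ from every earlier individual and does not begin with $n/4$ ones.

When a fresh individual $x$ is generated, no value of $h$ on the group of $x^L$ has been used. Given $x$ and the earlier history, these values are independent and uniform. This has two consequences.

1) Since $x$ does not begin with $n/4$ ones, it can lie in $R_h$ only if $x^R$ is one of these values. This has conditional probability at most $2^{n/4}2^{-n/2}=2^{-n/4}$.
2) $F_h(x)$ has the law $\mathrm{Bin}(n/2,1/2)$, independently of $x$ and of the earlier history.

By 2), the individuals up to and including the first one that is not fresh have the same law as in a run with independent $\mathrm{Bin}(n/2,1/2)$ fitness values. Conditioned on those values and on the keys, that run is neutral. By Lemma 8, the probability that one of its first $T$ individuals is not fresh is at most

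$$T^2(1-\delta)^{n/4}+T2^{-n/4}.$$

Together with 1), the required probability is at most $T^2e^{-\delta n/4}+2T2^{-n/4}$. Since $\delta n=c_0K$ and $K\le n$, the theorem follows. ∎

**Corollary 1:** For every constant $k>1$ and every sufficiently large $n$ divisible by 4, there is a single map $h$ with the following property. For all $n\le M<N\le n^k$ and $b\in\{1/M,1/n\}$, the UMDA needs $2^{\Omega(n/\log n)}$ evaluations on $\mathrm{HLO}_h$ with probability $1-2^{-\Omega(n/\log n)}$.

*Proof:* In each of these at most $2n^{2k}$ settings, $K\ge K_0:=n/(k\ln n)$. Take $T=\lfloor e^{cK_0/4}\rfloor$. Averaged over $h$, the sum of the success probabilities over all settings is at most $6n^{2k}e^{-cK_0/2}$. Some $h$ does not exceed this average. ∎

For $b=1/n$ and random $h$, Theorem 3 already gives a super-polynomial FHT when $M=\omega(\log^2n)$.

## VII. CONCLUSION

We have answered the question of [3] for all unbiased mutation-based algorithms at once. With the parameters of Theorem 1, the UMDA solves ISLANDLEADINGONES in polynomial time, while every unary unbiased algorithm needs $2^{\Omega(n^{1/3})}$ evaluations. A mutation-based algorithm can test an individual only by sending its descendants across the earlier gaps again. The UMDA keeps that progress in its model.

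With the same population sizes and margin $1/M$ or $1/n$, there is also a unimodal problem that is easy for the (1+1) EA and hard for the UMDA. For these settings, neither class of easy problems contains the other.

Both problems were constructed for these separations, and the map $h$ in Corollary 1 is not explicit. It remains open whether comparable separations occur on classical combinatorial problems. It is also open whether another problem that is easy for the UMDA allows an exponent larger than $1/3$ in the lower bound.

## APPENDIX

*Proof of Lemma 8.* The frequency at one position is a Markov chain with $p_0=1/2$ and $p_{t+1}=\operatorname{clip}(q)$, where $Mq\sim\mathrm{Bin}(M,p_t)$. Let $V(p)=p(1-p)$, and let $H$ be the binary entropy with natural logarithms. We first bound $\mathbb EV(p_t)$ from below, uniformly in $t$.

Given $p_t=p\in[b,1-b]$, we have $\mathbb EV(q)=(1-1/M)V(p)$. We claim that also

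$$H(p)-\mathbb EH(q)=\mathbb E\,\mathrm{KL}(q\|p)\ge\kappa:=\frac{\min\{b,1/M\}}{144},\tag{13}$$

where KL is the relative entropy of Bernoulli distributions. The equality follows from $\mathbb Eq=p$. For the inequality, assume by symmetry that $p\le1/2$.

If $Mp\le1$, then $q=0$ with probability at least $1/4$, and $\mathrm{KL}(0\|p)\ge p\ge b$.

If $Mp>1$, use $\mathrm{KL}(q\|p)\ge(p-q)_+^2/(2p)$. Part 4) of Lemma 1 gives

$$\mathbb E(p-q)_+^2\ge\tfrac14\big(\mathbb E|q-p|\big)^2\ge\frac{p(1-p)}{36M}.$$

This proves (13).

Put $\Lambda=4\ln(e/b)$ and $\Psi=\Lambda V-H$. From $H(p)\le p\ln(e/p)$ and symmetry, we obtain

$$\Lambda V/2\le\Psi\le\Lambda V\qquad\text{on }[b,1-b].$$

Clipping does not decrease $\Psi$. Indeed, for $q<b$, concavity gives $H(b)-H(q)\le(b-q)\ln(e/b)$, while $V(b)-V(q)\ge(b-q)/2$. The upper margin is symmetric. Therefore

$$\mathbb E[\Psi(p_{t+1})\mid p_t]\ge\Psi(p_t)-\frac{\Lambda V(p_t)}M+\kappa\ge\Big(1-\frac2M\Big)\Psi(p_t)+\kappa.$$

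Since $\Psi(1/2)\ge1\ge\kappa M/2$, induction gives $\mathbb E\Psi(p_t)\ge\kappa M/2$. Hence

$$\mathbb EV(p_t)\ge\frac{\min\{1,Mb\}}{1152\ln(e/b)}\qquad\text{for all }t.\tag{14}$$

Two bits sampled from $p_t$ differ with probability $2\,\mathbb EV(p_t)$. It remains to treat bits from different generations.

For $p\in[b,1-b]$, let $e_k(p)$ be the expected frequency after $k$ steps from $p$. The function $e_k$ is nondecreasing and satisfies $e_k(1-p)=1-e_k(p)$. So $e_k(p)\ge1/2$ for $p\ge1/2$. We claim that

$$e_k(\operatorname{clip}(y))\ge y/2\qquad\text{for all }y\in[0,1].\tag{15}$$

For $y\ge1/2$, this has just been shown. For $y<1/2$, it is clear when $k=0$. If (15) holds for $k$, then $e_{k+1}(p)=\mathbb Ee_k(\operatorname{clip}(q))\ge p/2$. As $\operatorname{clip}(y)\ge y$ for $y<1/2$, (15) holds for $k+1$.

Let $B$ be a bit sampled from $p_t$, and let $B'$ be sampled at the same position in a later generation. Whether or not the individual containing $B$ is selected,

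$$\mathbb E[q\mid p_t,B=0]\ge(1-1/M)p_t\ge p_t/2.$$

By (15), $\mathbb P(B'=1\mid p_t,B=0)\ge p_t/4$. Hence $\mathbb P(B\ne B')\ge\mathbb EV(p_t)/4$. The lemma follows from (14) and $\ln(e/b)\le2\ln(1/b)$. ∎
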